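# When nonparametric maximum likelihood is automatically efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parametric model, one maximization of the likelihood gives efficient estimators of all smooth parameters. In infinite-dimensional models, this property has had to be checked case by case. We show that in convex and log-convex models it is governed by the maximized log-likelihood ratio $W_n$ against the truth. The parameters covered have a quadratic remainder and an efficient influence function along which the truth can be perturbed within the model. In a convex model with bounded likelihood ratios, maximum likelihood is efficient for all such parameters, in every convex submodel, if and only if $W_n=o_P(n^{1/2})$. In log-convex models closed under powers, the equivalence needs neither boundedness nor submodels. In any convex model, a single Donsker condition gives efficiency, bootstrap validity and, for affine parameters, Wilks' theorem. We deduce that maximum likelihood is efficient for smooth moments of current status data in every dimension. At smooth, strongly log-concave distributions, the log-concave estimator is efficient for the covariance matrix exactly in dimensions one to three. We also give a condition under which smoothing can be omitted from the numerical influence function of Carone, Luedtke and van der Laan, and show that consistency of maximum likelihood is not enough.

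**Keywords:** asymptotic efficiency, convex models, current status data, efficient influence function, likelihood ratio, log-concavity.

## 1 Introduction

Much of the appeal of maximum likelihood is that it needs no instructions about the parameter of interest. In infinite-dimensional models, efficient estimation usually proceeds differently. One derives the efficient influence function (EIF) of each parameter and uses it to correct a preliminary fit. Considerable effort has gone into automating this work (Frangakis et al., 2015; Agrawal et al., 2024; Luedtke, 2024), and into designing fits that serve many parameters at once (Qiu et al., 2021; Cho et al., 2024).

Carone et al. (2016) showed that the likelihood can supply the EIF. They contaminate a distribution with a smoothed point mass of weight $\epsilon$, project the result into the model in Kullback–Leibler divergence, and differentiate the parameter in $\epsilon$. Three difficulties remained. Their conditions involve the unknown EIF at the projection. The need for smoothing was addressed only by a conjectural guideline. The method also does not give a substitution estimator.

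If the contaminating measure is the unsmoothed empirical distribution and $\epsilon=1$, the projection is the nonparametric maximum likelihood estimator (NPMLE). The strongest form of their question is therefore: when is the projection already efficient, with no smoothing, differentiation or targeting?

The obstacle is that the NPMLE usually lies on the boundary of the model, where it need not solve the efficient score equation. Gill (1989) assumes that the estimator is a differentiable solution of score equations. The identity of van der Laan (1998) is used together with the efficient score equation at the estimator. The approach of van de Geer (2003) requires control of least favorable directions near the estimator. Such analyses can be demanding even for one univariate model (Geskus and Groeneboom, 1999; Scricciolo, 2019).

Closest to our argument are Wong and Severini (1991), Shen (1997), Nickl (2007) and Söhl (2015). They perturb the estimator toward a shifted version of the truth, and we borrow this idea. They then expand the log-likelihood, which takes smoothness conditions or lower bounds on the fitted density.

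We replace the expansion by an exact inequality that needs no such conditions. It uses the bounded transform of the likelihood ratio familiar from work on convergence rates (van de Geer, 1993; Patilea, 2001). A one-sided contraction inequality then relates the error to the likelihood ratio statistic, and a cone construction gives the converse. As far as we know, the resulting characterization is new, as are the two multivariate applications.

Section 2 presents the efficiency results, and Section 3 treats the necessity and verification of their conditions. Section 4 returns to the numerical calculation of the EIF. Section 5 contains the applications, and Section 6 concludes. Theorem 1 is proved in the text, and the other theorems in the Appendix.

## 2 Efficiency of the likelihood projection

### 2.1 Preliminaries

Let $\mathscr M$ be a set of densities relative to a measure $\nu$, each defined at every point. We identify a distribution $Q$ with its density $q$. The observations $X_1,\dots,X_n$ are independent draws from $P\in\mathscr M$, with empirical distribution $\mathbb P_n$. We write $\mu f=\int f\,d\mu$, and assume throughout that estimators and suprema are measurable. Define
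$$
W_n=\sup_{Q\in\mathscr M}\sum_{i=1}^n\log\frac{q(X_i)}{p(X_i)},\qquad
u_Q=2\,\frac{q-p}{q+p},\qquad
\Delta(Q)=\int\frac{(q-p)^2}{q+p}\,d\nu .
$$
The divergence $\Delta(Q)$ is equivalent to the squared Hellinger distance from $P$. Since $2p/(q+p)=1-(q-p)/(q+p)$, every bounded function $e$ satisfies
$$
(Q-P)e-P(eu_Q)=\int e\,\frac{(q-p)^2}{q+p}\,d\nu. \tag{2.1}
$$
In particular $Pu_Q=-\Delta(Q)$. We also have $|u_Q|\le2$ and $Pu_Q^2\le4\Delta(Q)$.

An estimator $\hat P_n$ is *efficient* for a parameter $\Psi$ with EIF $\phi$ at $P$ if
$$
\Psi(\hat P_n)-\Psi(P)=\mathbb P_n\phi+o_P(n^{-1/2}).
$$

### 2.2 Convex models

Suppose that $\mathscr M$ is convex. Call a function $g$, set to zero where $p=0$, *feasible* if both $p(1+g)$ and $p(1-g)$ belong to $\mathscr M$. Then $Pg=0$ and $|g|\le1$. Put $\|g\|_{\mathscr M}=\inf\{c>0:g/c\text{ is feasible}\}$.

We call $\Psi$ *smooth* if, for some constant $C_\Psi$ and some $\phi$ with $\|\phi\|_{\mathscr M}<\infty$,
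$$
|\Psi(Q)-\Psi(P)-Q\phi|\le C_\Psi\,\Delta(Q)\qquad\text{for all }Q\in\mathscr M. \tag{2.2}
$$
Such a $\phi$ is both a gradient and a score, so it is the EIF. Differentiability is required only at $P$. In a mixture model with latent variable $T$, the norm $\|\phi\|_{\mathscr M}$ is finite whenever $\phi(x)=E\{h(T)\mid X=x\}$ for a bounded centered $h$.

If $Q$ attains a finite maximum of $\mu\log(q/p)$ over $\mathscr M$, differentiation along segments gives $\mu(q'/q)\le1$ for all $Q'\in\mathscr M$. Accordingly, an NPMLE will mean any $\hat P_n\in\mathscr M$, with density positive at the observations, such that
$$
\sup_{Q\in\mathscr M}\mathbb P_n(q/\hat p_n)\le1+n^{-2}. \tag{2.3}
$$
One exists whenever $W_n<\infty$: maximize over the closure of the set of vectors $(q(X_i))_{i\le n}$, and approximate the maximizer. By Jensen's inequality, an NPMLE maximizes $\mathbb P_n\log q$ to within $n^{-2}$.

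**Theorem 1.** *Let $\mu$ be a probability measure and $q$ a density, with $p$ and $q$ positive $\mu$-almost everywhere. Let $Pg=0$ and $|g|\le1$. Suppose that, for real numbers $\beta,\gamma$ and both choices of sign,*
$$
\mu\{(1\pm g)p/q\}\pm\beta\le1+\gamma .
$$
*Then $\Delta(Q)\le(\mu-P)u_Q+\gamma$, and*
$$
\big|Qg-\mu g-\beta+(\mu-P)(gu_Q)\big|\le(\mu-P)u_Q+\gamma. \tag{2.4}
$$

*Proof.* With $r=q/p$, we have the identity
$$
\frac1r=1-u_Q+\varrho,\qquad\varrho=\frac{(r-1)^2}{r(r+1)}\ge0 .
$$
The hypothesis says that $|\mu(g/r)+\beta|\le1-\mu(1/r)+\gamma$, that is,
$$
|\mu g+\beta-\mu(gu_Q)+\mu(g\varrho)|\le\mu u_Q-\mu\varrho+\gamma .
$$
Because $|\mu(g\varrho)|\le\mu\varrho$, the unbounded term cancels, leaving
$$
|\mu g+\beta-\mu(gu_Q)|\le\mu u_Q+\gamma .
$$
The right side is therefore nonnegative, which is the first claim. By (2.1), $|Qg-P(gu_Q)|\le-Pu_Q$. Adding the last two bounds gives (2.4). ∎

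For an NPMLE and a feasible $g$, the hypothesis holds with $\mu=\mathbb P_n$, $\beta=0$ and $\gamma=n^{-2}$. The terms left to control involve only bounded functions, however small $\hat p_n$ may be. Let
$$
S_n=\sup_{Q\in\mathscr M}\mathbb P_nu_Q .
$$
Since $u_Q\le2\log\{(q+p)/(2p)\}$ and $\mathscr M$ is convex, $0\le S_n\le2W_n/n$.

**Theorem 2.** *Let $\mathscr M$ be any convex model and $\hat P_n$ an NPMLE.*

*(a) If $W_n=o_P(n^{1/2})$ and $\Delta(\hat P_n)=o_P(n^{-1/2})$, then $\hat P_n$ is efficient for every smooth parameter.*

*(b) More generally, suppose that $S_n+\Delta(\hat P_n)=O_P(\rho_n)$, where $\rho_n\ge1/n$. Let (2.2) hold for a bounded centered $\phi$, possibly with $\|\phi\|_{\mathscr M}=\infty$. For any nonrandom $g_n$ with $\|g_n\|_{\mathscr M}<\infty$,*
$$
\Psi(\hat P_n)-\Psi(P)-\mathbb P_n\phi
=O_P\big\{(1+\|g_n\|_{\mathscr M})\rho_n+\|\phi-g_n\|_{2,P}\,\rho_n^{1/2}\big\}.
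$$

Part (b) covers EIFs that can only be approximated by multiples of feasible functions. Some restriction on the EIF is unavoidable, because a rate-optimal density estimator cannot in general serve all bounded linear parameters (Bickel and Ritov, 2003).

### 2.3 Log-convex models

A model is *log-convex* if it is closed under normalized weighted geometric means. It is *closed under powers* if, for each $q\in\mathscr M$, the normalization of $q^a$ exists and lies in $\mathscr M$ for all $a$ near one.

For these models, call $g$ feasible if $pe^{g}$ and $pe^{-g}$ can be normalized to members of $\mathscr M$. Write $K(Q,P)=Q\log(q/p)$. Call $\Psi$ smooth if (2.2) holds with $K(Q,P)$ in place of $\Delta(Q)$, whenever $K(Q,P)$ is finite, and with $\phi$ a centered multiple of a feasible function.

**Theorem 3.** *Let $\hat P_n$ maximize the likelihood over a log-convex model. For any sample in $\{p>0\}$,*
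$$
\sup_{g\text{ feasible}}|(\hat P_n-\mathbb P_n)g|\le W_n/n-K(\hat P_n,P). \tag{2.5}
$$
*If the model is closed under powers, the right side equals $(\hat P_n-\mathbb P_n)\log p$, and the following are equivalent:*

*(a) $W_n=o_P(n^{1/2})$;*

*(b) $\hat P_n$ is efficient for every smooth parameter;*

*(c) $\hat P_n$ is efficient for the entropy.*

The proof uses the Pythagorean inequality for log-convex sets (Csiszár and Matúš, 2003).

## 3 Necessity and verification of the conditions

### 3.1 Necessity

Maximum likelihood is known to converge slowly in some large models (Birgé and Massart, 1993). The next theorem identifies exactly when it loses efficiency. Like Vapnik's (1998) characterization of consistency, it asks that the property survive restriction of the model.

**Theorem 4.** *Let $\mathscr M$ be convex, with $q\le Bp$ for some $B<\infty$ and all $Q\in\mathscr M$. Suppose that some feasible $g$ has $Pg^2>0$. The following are equivalent:*

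*(a) $W_n=o_P(n^{1/2})$;*

*(b) for every convex $\mathscr N$ with $P\in\mathscr N\subseteq\mathscr M$, every NPMLE over $\mathscr N$ is efficient for every smooth parameter of $\mathscr N$.*

No entropy bound, convergence rate or consistency is assumed. The proof shows that if (a) fails, then efficiency fails for $Q\mapsto Qg$ or for $Q\mapsto P(q/p-1)^2$, either in $\mathscr M$ or in one explicit submodel.

### 3.2 Verification and confidence intervals

In applications, the conditions can be checked by the entropy calculation that is already used to obtain a convergence rate.

**Theorem 5.** *Let $\mathscr M$ be convex, with $W_n<\infty$ almost surely, and suppose that $\{u_Q:Q\in\mathscr M\}$ is $P$-Donsker. Let $\Psi$ be smooth.*

*(a) Every NPMLE is efficient for $\Psi$.*

*(b) If $\hat P_n^*$ is an NPMLE for a bootstrap sample with empirical distribution $\mathbb P_n^*$, then*
$$
\Psi(\hat P_n^*)-\Psi(\hat P_n)=(\mathbb P_n^*-\mathbb P_n)\phi+o_P(n^{-1/2}).
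$$

*(c) If $\Psi$ is affine and $P\phi^2>0$, then*
$$
2n\Big\{\sup_{Q\in\mathscr M}\mathbb P_n\log q-\sup_{Q\in\mathscr M:\,\Psi(Q)=\Psi(P)}\mathbb P_n\log q\Big\}\rightsquigarrow\chi_1^2 .
$$

Both the estimate and its confidence interval can thus be computed by likelihood maximization alone. Unlike the likelihood ratio theory of Murphy and van der Vaart (1997), part (c) needs no approximately least favorable submodel through the fitted distributions.

## 4 Practical considerations

### 4.1 Calculating the EIF without smoothing

When $W_n$ is too large, one can return to the secant approximation of Carone et al. (2016). In this section, $P$ is the distribution at which the EIF is wanted, typically a preliminary fit. Let $H$ be a probability measure on $\{p>0\}$. Suppose that $P_\epsilon^*$ attains a finite maximum of $\{(1-\epsilon)P+\epsilon H\}\log(q/p)$ over $\mathscr M$.

**Theorem 6.** *If $\mathscr M$ is convex and $\Psi$ is smooth, then*
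$$
\left|\frac{\Psi(P_\epsilon^*)-\Psi(P)}{\epsilon}-H\phi\right|
\le(2\|\phi\|_{\mathscr M}+C_\Psi)\,c_\epsilon,
\qquad c_\epsilon=(H+P)|u_{P_\epsilon^*}| .
$$
*Suppose also that $H$ has finite support, and that $\limsup q(x)\le p(x)$ at each support point $x$ as $\Delta(Q)\to0$ in $\mathscr M$. Then $c_\epsilon\to0$ as $\epsilon\to0$.*

The last condition holds, for example, for equicontinuous Lebesgue densities on an open set. The number $c_\epsilon$ can be computed from the projection and does not depend on the parameter. With $H=\mathbb P_n$, one may halve $\epsilon$ until $c_\epsilon\le1/n$. The secant then equals the one-step correction to within $(2\|\phi\|_{\mathscr M}+C_\Psi)/n$. For these models and parameters, this replaces conditions (A1)–(A3) of Carone et al. and the visual choice of $\epsilon$.

### 4.2 Consistency is not enough

Carone et al. suggested that smoothing should be unnecessary if the parameter is continuous under uniform convergence of distribution functions, or if its maximum likelihood estimator is consistent. Neither property suffices.

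Let $\mathscr M$ contain the densities on $[0,1]$ with total variation at most $B>0$. Let $P$ be uniform and $\Psi$ the mean, so that $\phi(x)=x-1/2$. The mean has the stated continuity. Its NPMLE is even efficient, by Theorem 5, since the functions $u_Q$ have uniformly bounded variation.

Take $H$ to be the point mass at $x\in(0,1)$, and write $m=Q[0,x)$. Averaging the variation constraint over one point on each side of $x$ gives $2q(x)\le B+m/x+(1-m)/(1-x)$. By Jensen's inequality, the projection criterion is at most
$$
(1-\epsilon)\Big\{x\log\frac mx+(1-x)\log\frac{1-m}{1-x}\Big\}
+\epsilon\log\Big\{\frac12\Big(B+\frac mx+\frac{1-m}{1-x}\Big)\Big\}.
$$
For $m$ near $x$, equality is attained by a density that is constant on each side of $x$ and has a spike at $x$. Equality also forces this form almost everywhere.

The displayed function is strictly concave, with maximizer $m=x+\epsilon(1-2x)/(B+2)+o(\epsilon)$. The corresponding mean is $(1+x-m)/2$. Hence
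$$
\lim_{\epsilon\to0}\frac{\Psi(P^*_\epsilon)-\Psi(P)}{\epsilon}=\frac{\phi(x)}{B+2}.
$$
The secant stabilizes, but at the wrong value. The quantity $c_\epsilon$ detects the failure, because it does not tend to zero.

## 5 Illustrations

### 5.1 Example 1: Multivariate current status data

#### 5.1.1 Background

Event times $T\in[0,1]^d$ have an unrestricted distribution $F$. We observe monitoring times $Z$, independent of $T$, and the indicators $Y_j=I(T_j\le Z_j)$. The likelihood of $(z,y)$ is the mass $q_F(z,y)$ that $F$ gives to the corresponding orthant $O(z,y)$, so the model is convex.

Gao and Wellner (2013) obtained the Hellinger rate of the NPMLE, and Groeneboom (2013) studied local estimation when $d=2$. The NPMLE need not be unique, and the EIF of a moment is determined by a system of integral equations. Theorem 5 lets us study this system only at the truth.

#### 5.1.2 Results

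**Theorem 7.** *Let $d\ge1$, and suppose that $T$ and $Z$ have positive $C^\infty$ densities on $[0,1]^d$. For every nonconstant $a\in C^\infty([0,1]^d)$, all conclusions of Theorem 5 hold for $\Psi(F)=\int a\,dF$.*

By the delta method, every NPMLE is therefore efficient for the means, covariances and correlations of the event times.

### 5.2 Example 2: Log-concave densities

#### 5.2.1 Background

The log-concave densities on $\mathbb R^d$ form a log-convex model that is closed under powers. When $d=1$, the fitted and empirical distribution functions are asymptotically equivalent under curvature conditions (Dümbgen and Rufibach, 2009). In any dimension, the fitted covariance matrix $\hat\Sigma_n$ is smaller than the covariance matrix $\Sigma_n$ of $\mathbb P_n$. This motivated the smoothed estimator studied by Chen and Samworth (2013). We determine when the deficit matters to first order.

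#### 5.2.2 Results

**Theorem 8.** *Let $\hat P_n$ be the log-concave maximum likelihood estimator.*

*(a) Let $d\le3$, and suppose that $\log p\in C^2(\mathbb R^d)$ with $\kappa I\preceq-\nabla^2\log p\preceq\kappa'I$ for some $0<\kappa\le\kappa'$. Then $\hat P_n$ is efficient for every smooth parameter. These include the entropy and the expectation of any $C^2$ function with bounded Hessian. In particular, $\hat\Sigma_n-\Sigma_n=o_P(n^{-1/2})$.*

*(b) Let $d\ge4$. For every log-concave density $p$ there is a $c>0$ such that $\operatorname{tr}(\Sigma_n-\hat\Sigma_n)\ge cn^{-2/d}$ with probability tending to one.*

Under the curvature conditions in (a), $\hat\Sigma_n$ is thus efficient if and only if $d\le3$. When $d\ge5$, it is not root-$n$ consistent at any log-concave density.

## 6 Concluding remarks

In the models studied here, an unsmoothed likelihood projection performs the targeting step for all smooth parameters at once, provided that overfitting contributes $o_P(n^{1/2})$ to the log-likelihood. Theorems 3 and 4 show that this threshold is exact. The EIF is needed in the justification, but only at the truth, and it never has to be evaluated.

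The results do not cover arbitrary models, since convexity or log-convexity is essential to the proofs. The equivalence in Theorem 4 requires bounded likelihood ratios and concerns all convex submodels. For unbounded convex models, we have only the sufficient conditions of Theorems 2 and 5. Finally, feasibility of the EIF is a real restriction, and checking it can take analysis, as in Example 1.

## Appendix

Throughout, $\sigma=n^{-1/2}$ and $\gamma=n^{-2}$. The likelihood ratio controls an empirical process from above only. The following lemma shows that this is enough for functions that fit the sample well.

**Lemma A.** *Let $\mathscr F$ contain $0$, with $|f|\le B$ and $Pf^2\le D$ for all $f\in\mathscr F$. Put $R=\sup_{\mathscr F}(\mathbb P_n-P)f$ and $\omega=ER$.*

*(i) If $\Pr(R\le y)\ge1/2$, then $\omega\le2y+2(2D/n)^{1/2}+8B/n$.*

*(ii) Let $\psi_f(x)=\psi(x,f(x))$, where $\psi(x,\cdot)$ is $L$-Lipschitz and vanishes at zero. For $a\ge0$ and a universal constant $C$,*
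$$
E\sup_{f\in\mathscr F:\,(\mathbb P_n-P)f\ge-a}|(\mathbb P_n-P)\psi_f|\le CL\{\omega+a+(D/n)^{1/2}\}.
$$

*Proof.* (i) The variance bound for suprema of bounded empirical processes gives $\operatorname{var}R\le(D+4B\omega)/n$ (Boucheron et al., 2013, Chapter 11). By Chebyshev's inequality, $\omega\le y+(2\operatorname{var}R)^{1/2}$. Now use $(8B\omega/n)^{1/2}\le\omega/2+4B/n$.

(ii) Let $\mathbb P_n'$ be the empirical distribution of an independent sample $X_{n+1},\dots,X_{2n}$. Put $b=2(D/n)^{1/2}$ and
$$
\mathscr F_0=\{f\in\mathscr F:(\mathbb P_n+\mathbb P_n'-2P)f\ge-a-b\}.
$$
This class contains $0$ and is unchanged by permutations of the pooled sample.

Fix the first sample and an $f$ with $(\mathbb P_n-P)f\ge-a$. By Chebyshev's inequality, with conditional probability at least $1/2$ we have both $f\in\mathscr F_0$ and $(\mathbb P_n'-P)\psi_f\le Lb$. Consequently,
$$
E\sup_{(\mathbb P_n-P)f\ge-a}(\mathbb P_n-P)\psi_f\le Lb+2E\sup_{\mathscr F_0}(\mathbb P_n-\mathbb P_n')\psi_f .
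$$
Let $\varepsilon_i$ be independent random signs. Symmetrization, Jensen's inequality and the Rademacher contraction inequality, applied given the pooled sample, bound the last expectation by
$$
\frac{2L}n\,E\sup_{\mathscr F_0}\sum_{i\le2n}\varepsilon_if(X_i).
$$
Replacing $f$ by $\bar f=f-Pf$ changes this expected supremum by at most $(2nD)^{1/2}$. For $f\in\mathscr F_0$,
$$
\sum_{i\le2n}\varepsilon_i\bar f(X_i)
=2\sum_{i:\varepsilon_i=1}\bar f(X_i)-\sum_{i\le2n}\bar f(X_i)
\le2\sum_{i:\varepsilon_i=1}\bar f(X_i)+n(a+b).
$$
Finally, Jensen's inequality gives
$$
E\sup_{\mathscr F}\sum_{i:\varepsilon_i=1}\bar f(X_i)\le E\sup_{\mathscr F}\sum_{i\le2n}\bar f(X_i)\le2n\omega .
$$
Repeating the argument for $-\psi$ completes the proof. ∎

**Proof of Theorem 2.** Part (a) follows from (b), with $g_n=\phi$ and a suitable $\rho_n=o(\sigma)$.

For (b), fix $\eta\in(0,1/2)$. Choose $A$ such that $S_n+\Delta(\hat P_n)\le A\rho_n$ with probability at least $1-\eta$, and let $\mathscr F=\{u_Q:\Delta(Q)\le A\rho_n\}$. Then $R\le S_n+A\rho_n$, so Lemma A(i) gives $\omega=O(\rho_n)$.

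Write $\hat u=u_{\hat P_n}$. Theorem 1 gives $(\mathbb P_n-P)\hat u\ge-\gamma$, and $\hat u\in\mathscr F$ with probability at least $1-\eta$. The function $g=g_n/(1+\|g_n\|_{\mathscr M})$ is feasible. Since $\eta$ is arbitrary, Lemma A(ii) shows that $(\mathbb P_n-P)\hat u$ and $(\mathbb P_n-P)(g\hat u)$ are $O_P(\rho_n)$. By (2.4),
$$
(\hat P_n-\mathbb P_n)g_n=O_P\{(1+\|g_n\|_{\mathscr M})\rho_n\}.
$$

For $e=\phi-g_n$, identity (2.1) gives
$$
|\hat P_ne|\le2\|e\|_{2,P}\,\Delta(\hat P_n)^{1/2}+(\|\phi\|_\infty+\|g_n\|_{\mathscr M})\Delta(\hat P_n).
$$
Also $\mathbb P_ne=O_P(\sigma\|e\|_{2,P})$. Combining these bounds with (2.2) proves the claim. ∎

**Proof of Theorem 3.** Let $Q\in\mathscr M$ have positive density at the observations. Comparing $\hat p_n$ with the normalization of $\hat p_n^{1-t}q^t$ gives
$$
\mathbb P_n\log(q/\hat p_n)\le t^{-1}\log\hat P_n\{(q/\hat p_n)^t\}.
$$
As $t\downarrow0$, the right side decreases to $-K(\hat P_n,Q)$. Hence $K(\hat P_n,Q)\le\mathbb P_n\log(\hat p_n/q)$.

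In particular, $K(\hat P_n,P)$ is finite. A feasible $g$ has $Pe^{|g|}<\infty$, so it is $\hat P_n$-integrable. Taking $q$ proportional to $pe^{\pm g}$ gives (2.5), because the normalizing constants cancel.

Under closure under powers, $a\mapsto a\,\mathbb P_n\log\hat p_n-\log\int\hat p_n^a\,d\nu$ has a local maximum at one. Thus $\mathbb P_n\log\hat p_n=\hat P_n\log\hat p_n$, and
$$
\hat P_n\log\hat p_n-\mathbb P_n\log p=W_n/n. \tag{A.1}
$$
Subtracting $K(\hat P_n,P)$ gives the stated form of the right side of (2.5).

Inequality (2.5) bounds both the linear error and $K(\hat P_n,P)$ by $W_n/n$, so (a) implies (b). The parameter $Q\log q$ has remainder $K(Q,P)$ and EIF $\log p-P\log p$, a multiple of a feasible function. Hence (b) implies (c). By (A.1), (c) implies (a). ∎

**Proof of Theorem 4.** Let $V=\{q/p-1:Q\in\mathscr M\}$. This set is convex and contains $0$. Its elements are centered and bounded by $B$, and $\Delta(Q)\le Pv^2\le(B+1)\Delta(Q)$.

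For $D>0$, define $R$ and $\omega$ as in Lemma A for the class $V(D)=\{v\in V:Pv^2\le D\}$, and let
$$
R'=\sup\{|(\mathbb P_n-P)v^2|:v\in V(D),\ \mathbb P_nv\ge-\gamma\}.
$$

*(a) implies (b).* Condition (a) passes to submodels. By Theorem 2, it suffices to show that (a) implies $\Delta(\hat P_n)=o_P(\sigma)$.

Fix $\eta>0$ and take $D=\eta\sigma$. Lemma A(ii) gives $ER'\le C_1\omega+o(\sigma)$, where $C_1$ depends only on $B$. For $0<t\le1/2$ we have $\log(1+tv)\ge tv-t^2v^2$. Only functions with $\mathbb P_nv\ge0$ matter for $R$, so
$$
R\le W_n/(nt)+tD+tR'.
$$
By Markov's inequality and Lemma A(i), $\omega\le2tD+8tC_1\omega+o(\sigma)$. Since $t$ can be arbitrarily small, $\omega=o(\sigma)$. Hence $R+R'=o_P(\sigma)$.

Let $\hat v=\hat p_n/p-1$, and suppose that $P\hat v^2>D$. Choose $s\in(0,1)$ such that $v=s\hat v$ has $Pv^2=D$. By concavity, $\mathbb P_n\log(1+v)\ge-\gamma$. There is a $c>0$ such that $\log(1+y)\le y-cy^2$ on $[-1,B]$. Therefore $c\,\mathbb P_nv^2\le\mathbb P_nv+\gamma$. In particular $\mathbb P_nv\ge-\gamma$, and
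$$
\eta\sigma=Pv^2\le(R+\gamma)/c+R'.
$$
This event has vanishing probability. As $\eta$ is arbitrary, the required rate follows.

*(b) implies (a).* For $v\in V$, put $v^\circ=v-g\,P(gv)/Pg^2$. Consider the truncated cone
$$
V_\lambda=\{\lambda[(s-1)g+sv^\circ]:0\le s\le2,\ v\in V\}.
$$
It is convex and contains $0$ and $\pm\lambda g$. For small $\lambda$, each of its elements is a convex combination of $0$, $\pm g$ and some $v\in V$, so it defines a submodel. Its elements are bounded by $C_2\lambda$, where $C_2$ does not depend on $\lambda$. Take $C_2\lambda\le1/2$.

Let $\hat v=\lambda[(\hat s-1)g+\hat s\hat w^\circ]$ correspond to an NPMLE in this submodel, and let $\tilde v$ correspond to an NPMLE in $\mathscr M$. The parameters $Pv^2$ and $P(gv)$ are smooth, with EIFs $0$ and $g$. By (b), there is a nonrandom $D=o(\sigma)$ such that $P\hat v^2\le D$ and $P\tilde v^2\le D$ with probability tending to one. Moreover,
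$$
P(g\hat v)=\mathbb P_ng+o_P(\sigma). \tag{A.2}
$$
From now on, $R$, $R'$ and $\omega$ refer to $V_\lambda(D)$.

Since $P(g\hat v)=\lambda(\hat s-1)Pg^2$, we have $\hat s\to1$ in probability. With probability tending to one, both $\hat v\pm(\hat v+\lambda g)/2$ therefore lie in $V_\lambda$. Applying (2.3) to these two points gives
$$
\Big|\mathbb P_n\frac{\hat v+\lambda g}{1+\hat v}\Big|\le2\gamma .
$$
Use $g/(1+\hat v)=g-g\hat v/(1+\hat v)$, together with (A.2) and $P\hat v^2=o_P(\sigma)$. This yields
$$
\mathbb P_n\frac{\hat v}{1+\hat v}
=\lambda(\mathbb P_n-P)\frac{g\hat v}{1+\hat v}+o_P(\sigma). \tag{A.3}
$$

For $v\in V_\lambda(D)$ with $\mathbb P_nv\ge0$,
$$
\mathbb P_nv-\mathbb P_nv^2\le\mathbb P_n\log(1+v)\le\mathbb P_n\log(1+\hat v)+\gamma
\le\mathbb P_n\frac{\hat v}{1+\hat v}+2\mathbb P_n\hat v^2+\gamma .
$$
Also $\mathbb P_n\hat v\ge-\gamma$. Define $R''$ like $R'$, with $\lambda gv/(1+v)$ in place of $v^2$. Then (A.3) gives
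$$
R\le R''+3R'+o_P(\sigma).
$$

Both transformations have Lipschitz constants of order $\lambda$ on $[-C_2\lambda,C_2\lambda]$. By Lemma A(ii), $E(R''+3R')\le C_3\lambda\omega+o(\sigma)$, with $C_3$ independent of $\lambda$. Markov's inequality and Lemma A(i) now give $\omega\le8C_3\lambda\omega+o(\sigma)$. Fixing $\lambda$ small enough, we obtain $R=o_P(\sigma)$.

Finally, $\lambda\tilde v^\circ\in V_\lambda(D)$ with probability tending to one. On this event,
$$
W_n/n\le\mathbb P_n\tilde v+\gamma\le R/\lambda+(D/Pg^2)^{1/2}|\mathbb P_ng|+\gamma=o_P(\sigma).\qquad∎
$$

**Proof of Theorem 5.** Choose $c>0$ such that $g=\phi/c$ is feasible. The classes $\{u_Q\}$ and $\{gu_Q\}$ are Donsker.

(a) By Theorem 1, $\Delta(\hat P_n)\le(\mathbb P_n-P)\hat u+\gamma=O_P(\sigma)$, so $P\hat u^2\to0$ in probability. By asymptotic equicontinuity, $(\mathbb P_n-P)\hat u$ and $(\mathbb P_n-P)(g\hat u)$ are $o_P(\sigma)$. So is $\Delta(\hat P_n)$. Now apply (2.4) and (2.2).

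(b) The process $n^{1/2}(\mathbb P_n^*-P)$ is also asymptotically tight and equicontinuous on these classes (van der Vaart and Wellner, 1996, Section 3.6). Repeat (a) with $\mu=\mathbb P_n^*$ and subtract.

(c) Assume without loss of generality that $\Psi(P)=0$, and let
$$
\Lambda(t)=\sup_{Q\in\mathscr M}\{\mathbb P_n\log(q/p)+t\Psi(Q)\}.
$$
By (2.2), $\Psi$ is bounded. As for (2.3), there is thus a $Q_t\in\mathscr M$ such that
$$
\mathbb P_n(q/q_t)+t\{\Psi(Q)-\Psi(Q_t)\}\le1+\gamma\qquad\text{for all }Q\in\mathscr M.
$$
Affinity and (2.2) give $\Psi\{p(1\pm g)\}=\pm P(g\phi)$. Theorem 1 therefore applies to $Q_t$, with $\beta=tP(g\phi)$ and with $\gamma+t\Psi(Q_t)$ in place of $\gamma$.

Let $t=s\sigma$ for a fixed $s$. We first obtain $\Delta(Q_t)=O_P(\sigma)$, so that $t\Psi(Q_t)=o_P(\sigma)$. The argument for (a) then gives
$$
\Psi(Q_t)=\mathbb P_n\phi+tP\phi^2+o_P(\sigma).
$$
For all $t$ and $t'$, we have $\Lambda(t')-\Lambda(t)\ge(t'-t)\Psi(Q_t)-\gamma$. Sum this inequality in both directions along a finite partition of the segment from $0$ to $s\sigma$, and then refine the partition. We find that
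$$
n\{\Lambda(s\sigma)-\Lambda(0)\}=s\,n^{1/2}\mathbb P_n\phi+s^2P\phi^2/2+o_P(1).
$$
The left side is convex in $s$. The approximation is therefore uniform on compact sets, and the minimum over $s$ is $-n(\mathbb P_n\phi)^2/(2P\phi^2)+o_P(1)$.

The profile log-likelihood of $\Psi$ is concave and finite near zero, so it has a supergradient there. Hence the constrained supremum of $\mathbb P_n\log(q/p)$ equals $\min_t\Lambda(t)$. The central limit theorem completes the proof. ∎

**Proof of Theorem 6.** Apply Theorem 1 with $\mu-P=\epsilon(H-P)$ and with both of its constants equal to zero. Write $u=u_{P_\epsilon^*}$. For feasible $g$, we obtain
$$
|P_\epsilon^*g-\epsilon Hg|\le2\epsilon c_\epsilon,\qquad
\Delta(P_\epsilon^*)\le\epsilon(H-P)u\le\epsilon c_\epsilon .
$$
The error bound follows from (2.2).

The second inequality also gives $(1-\epsilon)\Delta(P_\epsilon^*)\le\epsilon Hu\le2\epsilon$. Thus $\Delta(P^*_\epsilon)\to0$, $P|u|\to0$ and $Hu\ge0$. By hypothesis, $\limsup u(x)\le0$ at each of the finitely many support points of $H$. Together with $Hu\ge0$, this forces $H|u|\to0$. ∎

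**Proof of Theorem 7.** Let $f$ and $w$ be the densities of $T$ and $Z$. The law of $Z$ factors out of the likelihood, and we include it in the dominating measure. The orthant $O(z,y)$ has volume $\pi_z(y)=\prod_jz_j^{y_j}(1-z_j)^{1-y_j}$. Thus $p(z,y)=\pi_z(y)s(z,y)$, where $s$ is the average of $f$ over the orthant. Rescaling the orthant shows that $s(\cdot,y)$ is positive and $C^\infty$ on the closed cube.

*The Donsker condition.* Distribution functions on $[0,1]^d$ have $L_2$ bracketing entropy $O\{\epsilon^{-1}\log^{2d-2}(1/\epsilon)\}$ (Gao, 2013). By inclusion–exclusion, so do the functions $q_F(\cdot,y)$.

The map $q\mapsto u_Q$ is increasing and bounded, with derivative at most $4/p$. A nonnegative bracket of width $b$, with $\|b\|_2\le\epsilon$, therefore gives a bracket for $u_Q$ whose squared $L_2(P)$ size is at most a constant times
$$
\sum_y\int\min(\pi_z,\,b^2/\pi_z)\,dz\ \lesssim\ t^{3/2}+\epsilon^2/t .
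$$
Here we split the integral at $\pi_z=t$ and used the integrability of $\pi_z^{-1/2}$. Taking $t=\epsilon^{4/5}$ gives brackets of size $O(\epsilon^{3/5})$. The entropy exponent of $\{u_Q\}$ is thus at most $5/3$, up to logarithms, and the class is Donsker.

*Equations for the EIF.* For $S\subseteq\{1,\dots,d\}$, put
$$
e_S=\prod_{j\in S}(y_j-z_j),\qquad \tau_S=\prod_{j\in S}z_j(1-z_j),
$$
and let $\partial_S$ be the mixed derivative in the coordinates of $S$. For a family $\eta=(\eta_S)$ of smooth functions of $z_S$, define
$$
k_\eta=\sum_S\partial_S(\tau_S\eta_S),\qquad g_\eta=s^{-1}\sum_S\eta_Se_S .
$$
Integration in each coordinate gives
$$
\int_{O(z,y)}k_\eta=p(z,y)\,g_\eta(z,y). \tag{A.4}
$$

We have $P(g_\eta g_{\eta'})=\sum_{S,S'}\int m_{SS'}\eta_S\eta'_{S'}\,dz$, where $m_{SS'}=w\sum_y\pi_ze_Se_{S'}/s$. Each term of this sum contains the factor $\tau_{S\cup S'}$. Hence $m_{SS'}=\tau_{S\cup S'}\kappa_{SS'}$, with $\kappa_{SS'}$ smooth on the closed cube. The $e_S$ are orthogonal under $\pi_z$, with squared norms $\tau_S$, so uniformly in $z$,
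$$
\sum_{S,S'}m_{SS'}x_Sx_{S'}\asymp\sum_S\tau_Sx_S^2. \tag{A.5}
$$

Subtract a constant from $a$ so that $\int af=0$. Integration by parts gives $\int ak_{\eta'}=\sum_S\int\tau_Sb_S\eta'_S\,dz_S$ for smooth functions $b_S$. By (A.5) and the Riesz representation theorem, some $\eta\in\bigoplus_SL_2(\tau_S)$ satisfies
$$
P(g_\eta g_{\eta'})=\int ak_{\eta'}\qquad\text{for all smooth }\eta'. \tag{A.6}
$$
Equivalently, for every $S$ and almost every $z_S$,
$$
\sum_{S'}\int\tau_{S'\setminus S}\,\kappa_{SS'}\,\eta_{S'}\,dz_{S^c}=b_S(z_S). \tag{A.7}
$$

*Regularity of the solution.* We show by induction on $|J|$ that, for every $S\supseteq J$, the map $z_J\mapsto\eta_S(z_J,\cdot)$ has a version that is $C^\infty$ from $[0,1]^J$ into $L_2(\tau_{S\setminus J})$. There is nothing to prove for $J=\varnothing$.

Fix $z_J$ and consider equations (A.7) for $S\supseteq J$. The operator acting on $\eta_{S'}$ is bounded from $L_2(\tau_{S'\setminus J})$ to $L_2(\tau_{S\setminus J})$, because
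$$
\tau_{(S\cup S')\setminus J}\le(\tau_{S\setminus J}\,\tau_{S'\setminus J})^{1/2}.
$$
It depends smoothly on $z_J$ in operator norm.

The terms with $S'\supseteq J$ form an operator $L(z_J)$ on $\bigoplus_{S\supseteq J}L_2(\tau_{S\setminus J})$. Dividing (A.5) by $\tau_J$ shows that $L(z_J)$ is uniformly coercive, and by continuity this remains true on the boundary. Its inverse is therefore smooth in $z_J$. Each remaining term is smooth by the induction hypothesis for $S'\cap J$. Applying $L(z_J)^{-1}$ completes the induction. Taking $J=S$ shows that every $\eta_S$ is smooth.

*Conclusion.* Let $\phi=g_\eta$. The function $A(t)=E\{\phi(Z,Y)\mid T=t\}$ is continuous on the cube. By (A.4) and (A.6), $\int Ak_{\eta'}=\int ak_{\eta'}$ for all smooth $\eta'$. The functions $k_{\eta'}$ include all polynomials, so $A=a$.

It follows that $\int a\,dF=Q_F\phi$ for every $F$, which is (2.2) with $C_\Psi=0$. In particular, $\int k_\eta=P\phi=0$. Since $k_\eta$ is bounded, $f\pm ck_\eta$ are densities for small $c>0$. By (A.4), $c\phi$ is feasible. Finally, $P\phi^2>0$ because $a$ is not constant. Theorem 5 now applies. ∎

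**Proof of Theorem 8.** (a) Up to logarithmic factors, $E(W_n/n)$ is at most of order $n^{-4/5}$ when $d=1$ and $n^{-2/3}$ when $d=2$, for every log-concave $p$ (Kim and Samworth, 2016; Kim et al., 2018; Feng et al., 2021). When $d=3$ and $p$ is $\beta$-Hölder with $1<\beta\le3$, the corresponding bound is $n^{-\min\{(\beta+3)/(\beta+7),\,4/7\}}$ (Feng et al., 2021).

Our assumptions make the Hessian of $p$ bounded, so we may take $\beta=2$ and obtain $n^{-5/9}$. In all three dimensions $W_n=o_P(n^{1/2})$, and Theorem 3 applies. Every $C^2$ function whose Hessian has operator norm at most $\kappa/2$ is feasible.

(b) Inequality (2.5) is deterministic, so we may apply it with the standard normal density in the role of $p$, whatever the sampling distribution. All linear functions are then feasible, which forces $\hat P_n$ and $\mathbb P_n$ to have the same mean. It follows that
$$
|(\hat P_n-\mathbb P_n)g|\le\tfrac12\operatorname{tr}(\Sigma_n-\hat\Sigma_n) \tag{A.8}
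$$
for every $C^2$ function $g$ whose Hessian has norm at most $1/2$.

Choose a cube on which the true density is bounded below. Divide it into $\lceil(2n)^{1/d}\rceil^d$ equal subcubes, of side $b\asymp n^{-1/d}$ and with corners $z_j$. At least half of them contain no observation in their interior.

Let $\chi\ge0$ be a nonzero smooth function, compactly supported in $(0,1)^d$, whose Hessian has norm at most $1/2$. Put
$$
g_n(x)=b^2\sum_{j\text{ empty}}\chi\{(x-z_j)/b\}.
$$
Then (A.8) applies to $g_n$. Moreover, $\mathbb P_ng_n=0$, $Pg_n\gtrsim b^2$ and $\|g_n\|_\infty\lesssim b^2$. Since $\hat P_n$ is consistent in total variation (Cule and Samworth, 2010), $(\hat P_n-P)g_n=o_P(b^2)$. The left side of (A.8) is therefore at least a positive multiple of $n^{-2/d}$, with probability tending to one. ∎
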